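\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tail Thresholds for the Welfare Loss from Early Offers\\ and Strategic Grading in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Early job offers and strategic suppression of grades both keep information about students from reaching employers. We study when this can destroy almost all welfare in the continuum matching model of Ostrovsky and Schwarz, with the value of a match equal to student ability times job quality. Earlier constant bounds for this model assumed uniform abilities. For every continuous ability distribution with finite mean that is supported on an interval, we determine the price of anarchy of early contracting with informative grades up to an absolute constant factor. It is finite exactly when, for some $K$, the ability $a$ satisfies $\Pr[a>Kt]\le \Pr[a>t]/t$ for all large $t$. Lognormal distributions lie on the boundary of this condition, and all power laws violate it. When it fails, there are markets with identical schools in which every equilibrium keeps an arbitrarily small share of the optimal welfare.

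Strategic grading has a different threshold. For abilities with a bounded density and a power-like tail, its price of anarchy, taken over all systems of schools, job distributions and equilibria, is finite exactly when a third moment condition holds. For Pareto abilities the condition is that the index exceeds $3$. For these Pareto distributions, forcing schools to publish exact grades can lower welfare by an unbounded factor.
\end{abstract}

\newpage

\section{Introduction}

A market that places graduates in jobs can lose information about them in two ways:
\begin{itemize}
\item a school gives the same grade to students of different abilities, to improve its average placement;
\item an employer and a student sign a contract before the grades are known.
\end{itemize}
Both practices benefit those who use them, and both put some strong students in weak jobs. They are also linked. Ostrovsky and Schwarz \cite{OS} showed that schools which grade strategically remove the incentive to contract early, and that more informative grades bring this incentive back.

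Beyhaghi, Dikkala and Tardos \cite{BDT} asked whether these practices, alone or together, can cause a significant loss of welfare. For uniformly distributed abilities they showed that the loss is at most a factor of $2$, with better constants in special cases. For other distributions their bounds are the guarantees of a random assignment: the ratio of the largest value to the mean, of either ability or job quality. These bounds give no protection in a market with a few exceptional students and a few exceptional jobs, which is where sorting matters most.

In this paper we show that the answer depends on the upper tail of the ability distribution, and we locate the point at which each practice becomes arbitrarily harmful. Throughout, abilities are nonnegative and have a continuous distribution $F$ with finite mean $m$, supported on an interval. We write $\Fb(t)=\Pr[a>t]$. Unless stated otherwise, a student of ability $a$ in a job of quality $q$ contributes $aq$ to welfare.\\

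\noindent{\bf Our results}\\
Our main result determines the price of anarchy of early contracting for every such $F$. Let $A(s)$ be the average ability of the best $s$ fraction of the students, and define
\[
\Lambda(F)=\sup_{t\ge m,\ \Fb(t)>0}\ \frac1t\,A\!\left(\frac mt\,\Fb(t)\right).
\]
That is, take the students above $t$, keep the best $m/t$ fraction of them, and compare their average ability with $t$. With informative grades, the worst case over all schools, jobs and equilibria satisfies
\[
\Lambda(F)/20\ \le\ \text{price of anarchy of early contracting}\ \le\ 2\Lambda(F).
\]

In Section \ref{sec:general} we prove the upper bound. It uses only that better jobs go to students of higher expected ability, and that students would not gain on average from having their true abilities revealed. It therefore covers many rounds of offers, strategic grading, and their combination, provided exact disclosure remains an option. We show that $\Lambda(F)$ is finite exactly when, for some $K>1$,
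\begin{equation}\label{eq:test}
\Fb(Kt)\le \Fb(t)/t\qquad\text{for all large }t.
\end{equation}
The loss is at most $4$ for every distribution with a monotone hazard rate. For lognormal abilities with log-variance $\nu^2$ the price of anarchy is $\Theta(e^{\nu^2})$. It is infinite for the tails $e^{-(\ln t)^\gamma}$ with $1<\gamma<2$, and for every Pareto distribution.

In Section \ref{sec:grading} we consider strategic grading, for distributions with a bounded density and a power-like tail (Definition \ref{def:power}). The price of anarchy is finite exactly when $\E[a^3\mid a>t]=O(t^3)$. For Pareto abilities the threshold is at index $3$. The positive part holds for all equilibria, without the connectedness assumption used in the analysis of this game in \cite{OS,BDT}. The negative part uses schools of different types and finitely many job qualities.

In Section \ref{sec:early} we prove the lower bound for early contracting. We also show that when \eqref{eq:test} fails, there are markets with identical schools in which \emph{every} equilibrium is as inefficient as we like. The threshold moves if welfare is $aq^\beta$ with $\beta>1$, a model of risk averse students. For every such $\beta$, the condition becomes $\Fb(Kt)\le\Fb(t)^2$, which lognormal abilities violate.

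The gap between the two thresholds bears on grading policy. For Pareto abilities with a fixed index above $3$, strategic grading always keeps a constant fraction of the optimal welfare. Requiring exact grades can make the market unravel, and leave an arbitrarily small fraction in every equilibrium.\\

\noindent{\bf Related work}\\
The model is due to Ostrovsky and Schwarz \cite{OS}. The closest work is \cite{BDT}, from which we take the welfare measure and the two-stage contracting game. Its lower bound examples use three job qualities, as do our constructions for early contracting.

Roth and Xing \cite{RX} documented unraveling in many markets. It has been explained by insurance motives \cite{LR}, by late arrivals \cite{DL}, and by strategic complementarities \cite{EP}. Yenmez \cite{Y} studies the subsidy that a clearinghouse with transfers needs in order to prevent it. We are not aware of an earlier characterization of the ability distributions for which its welfare cost is bounded.

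Strategic grading is a form of Bayesian persuasion \cite{KG} with competing senders \cite{BC,AK}. Banerjee, Kempe and Kleinberg \cite{BKK} study the price of anarchy when two senders choose threshold tests. Banerjee, Munagala, Shen and Wang \cite{BMSW} prove a bound of $22.19$, for all independent priors, when the senders compete for $k$ identical positions. In our model the positions have different values, and no distribution-free bound is possible. Corollary \ref{cor:finite} gives a bound for finitely many senders and arbitrary position values. Our general upper bound is a deviation argument in the style of Roughgarden's smoothness framework \cite{R}.

\section{Preliminaries}\label{sec:prelim}

There is a unit mass of students and a unit mass of jobs. Ranks lie in $[0,1]$, and rank $0$ is the best. Let $\tau(r)$ be the ability at rank $r$, so that $\Fb(\tau(r))=r$. Put $T(s)=\int_0^s\tau(r)\,dr$, so that $A(s)=T(s)/s$. The function $A$ is continuous and strictly decreasing, with $A(1)=m$ and $A(s)>\tau(s)$. For every $y\ge0$,
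\begin{equation}\label{eq:T}
T(s)\le sy+\E(a-y)_+ .
\end{equation}

The job of rank $r$ has quality $J(r)$, where the \emph{job profile} $J$ is nonnegative, bounded and nonincreasing, and $\int J>0$. We call $J$ \emph{regular} if it is continuous, piecewise linear and strictly decreasing. Job quality then has a positive density on an interval, as in \cite{OS,BDT}.

\paragraph{The schools}
Schools are infinitesimal and come in finitely many types. Type $i$ has a publicly known ability distribution $F_i$ with mean $m_i$, and these distributions average to $F$. Students and schools maximize expected job quality. Employers maximize expected ability.

\paragraph{Outcomes and welfare}
An \emph{outcome} is the joint distribution of $(a,x,q)$ for a random student. Here $a$ is her ability, $x$ is her expected ability at the time she is hired, and $q$ is the quality of her job. Statements about students hold outside a null set. For $\beta\ge1$, the welfare and the optimal welfare are
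\[
W=\E[aq^\beta],\qquad \OPT=\int_0^1\tau(r)J(r)^\beta\,dr .
\]
We take $\beta=1$ unless we say otherwise. When $\beta>1$, a student's utility $q$ is a concave function of the productivity $q^\beta$ of her job. The \emph{price of anarchy} of a game for $F$ is the supremum of $\OPT/W$ over all school types, job profiles and equilibria. We define
\[
\Lambda_\beta=\sup_{t\ge m,\ \Fb(t)>0}\ \frac1t\,A\!\left(\frac mt\,\Fb(t)^\beta\right),\qquad \Lambda=\Lambda_1 .
\]
Taking $t=m$ shows that $\Lambda_\beta>1$.

\begin{definition}
An outcome is \emph{sorted} if $\E[a\mid x,q]=x$, and a student with a strictly higher $x$ never has a strictly worse job. Let $Q_*(y)$ be the essential supremum of $q$ over the students with $x<y$, or $0$ if there are none. A sorted outcome is \emph{disclosure-proof} if $\E\,Q_*(a)\le\E\,q$.
\end{definition}

A student known to have ability $a$ can claim any job that goes to someone of lower expected ability. The last condition says that students do not gain from this on average.

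\paragraph{The grading game}
Each school chooses a randomized map from abilities to grades. A grade is identified with the mean ability $x$ of the students who receive it. As in \cite{OS,BDT}, we may average the policies of the schools of one type. Jobs are assigned in order of grades, with ties broken uniformly at random.

The resulting \emph{schedule} is a nondecreasing function $Q:[0,\infty)\to[0,\sup J]$ with $Q(x)=\E[q\mid x]$, such that each student's job satisfies $Q(y)\le q\le Q(y')$ for $y<x<y'$. The policies are in \emph{equilibrium} if each of them maximizes the school's average of $Q(x)$, with $Q$ held fixed.

\paragraph{The early contracting game}
Here grades are fully informative. A fraction of the students of each type, chosen independently of ability, contract early. They have $x=m_i$, and their jobs are independent of their abilities. The other students wait and have $x=a$. They receive $q=Q(a)$, where $Q$ is a nondecreasing schedule defined for all abilities. Let $V_i=\int Q\,dF_i$ be the value of waiting for type $i$.

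\begin{definition}
The outcome is an \emph{equilibrium} if it is sorted and the following hold.
\begin{enumerate}
\item[(E1)] No early employer prefers to wait: an early pair has $q\le Q(y)$ for all $y>x$.
\item[(E2)] No early student prefers to wait: an early student of type $i$ has $q\ge V_i$.
\item[(E3)] No further early contract is profitable: if some students of type $i$ wait, then every job filled with $x<m_i$ has $q\le V_i$.
\end{enumerate}
\end{definition}

This is the equilibrium notion of \cite{BDT} for informative grades. We include sorting, which is their Lemma 3.1, in the definition. In our lower bound constructions every ability occurs among the students who wait, so $Q$ is determined by actual play.

\paragraph{An example of early contracting}
Suppose that all schools are identical. Let $\sigma=F(m)$, and let $\eps$ and $u$ be small. A mass $\eps\sigma$ of the jobs has quality $0$, a mass $\eps u$ has quality $1+\sigma/u$, and the rest have quality $1$. Suppose that only an $\eps$ fraction of the students wait. A waiting student gets a worthless job with probability $\sigma$ and a top job with probability $u$. Her expected job quality is $1$, so the others are content to sign early for quality $1$.

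The top jobs now get students of average ability $A(u)$, whereas the optimum gives them $A(\eps u)$. These jobs account for a constant share of the welfare once $\eps$ is about $m/A(u)$. For Pareto abilities of index $\alpha$, the loss on them is $\eps^{-1/\alpha}$, which grows without bound as $u\to0$.

\section{General Setting}\label{sec:general}

We first check that both games produce disclosure-proof outcomes, and then bound the loss in all such outcomes.

\begin{lemma}\label{lem:dp}
Every equilibrium of the grading game or of the early contracting game is disclosure-proof.
\end{lemma}

\begin{proof}
In both games the outcome is sorted, and each student has $q\le Q(y)$ for all $y>x$. Hence $Q_*\le Q$. A school of type $i$ in the grading game can obtain $\int Q\,dF_i$ by revealing all abilities. In the early contracting game, the students of type $i$ who wait get $V_i$ on average, and the others get at least $V_i$ by (E2). Averaging over types gives $\E\,Q(a)\le\E\,q$ in both games.
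\end{proof}

The same argument applies to any game with sorted outcomes in which each school, or each student, has a strategy that secures $Q_*(a)$. Examples are several rounds of offers followed by exact transcripts, and games in which a school may publish exact transcripts and its students may wait for them. It does not apply to a school that is forced to use uninformative grades.

\begin{theorem}\label{thm:upper}
For every $\beta\ge1$, every disclosure-proof outcome satisfies $\OPT\le2\Lambda_\beta W$.
\end{theorem}

\begin{proof}
Assume that $\Lambda_\beta<\infty$. We claim that for all $s\in(0,1]$ and $t\ge m$,
\begin{equation}\label{eq:key}
T(s)\le\Lambda_\beta\left(st+m\Fb(t)^\beta\right).
\end{equation}
If $\Fb(t)=0$, then $T(s)\le st$. Otherwise let $p=m\Fb(t)^\beta/t$. For $s\ge p$ we have $T(s)\le sA(p)\le\Lambda_\beta st$. For $s<p$ we have $T(s)\le pA(p)\le\Lambda_\beta pt$. This proves \eqref{eq:key}.

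We now cut the jobs into layers. Let $s(z)=\Pr[q>z]$. Then
\[
\OPT=\int T(s(z))\,d(z^\beta),\qquad W=\int\E[a;\,q>z]\,d(z^\beta),
\]
where both integrals run over the $z\ge0$ with $s(z)>0$. Let $y(z)$ be the essential infimum of $x$ over the students with $q>z$, and let $t(z)=\max\{m,y(z)\}$. These students have the highest values of $x$, so their average $x$ is at least $m$. It is also at least $y(z)$. Hence
\begin{equation}\label{eq:layer}
\E[a;\,q>z]=\E[x;\,q>z]\ge s(z)\,t(z).
\end{equation}
In particular $W\ge m\,\E q^\beta$.

Every ability $a>y(z)$ has $Q_*(a)>z$. So the nonincreasing function $h(z)=\Pr[Q_*(a)>z]$ satisfies $h(z)\ge\Fb(t(z))$. Let $H(z)=\int_0^zh$, and note that $zh(z)\le H(z)$. Then
\[
\int h^\beta\,d(z^\beta)\le\int\beta H^{\beta-1}h\,dz\le\big(\E\,Q_*(a)\big)^\beta\le(\E q)^\beta\le\E q^\beta .
\]
Integrating \eqref{eq:key} with $s=s(z)$ and $t=t(z)$ gives $\OPT\le\Lambda_\beta(W+m\,\E q^\beta)\le2\Lambda_\beta W$.
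\end{proof}

The next lemma turns the finiteness of $\Lambda_\beta$ into a condition on the tail. We prove it, and the two corollaries that follow, in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:tail}
We have $\Lambda<\infty$ if and only if \eqref{eq:test} holds for some $K>1$. For $\beta>1$, we have $\Lambda_\beta<\infty$ if and only if, for some $K>1$, $\Fb(Kt)\le\Fb(t)^2$ for all large $t$.
\end{lemma}

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item[(a)] If $\E[a-t\mid a>t]\le m$ whenever $\Fb(t)>0$, then $\Lambda\le2$. This includes all distributions with a nondecreasing hazard rate.
\item[(b)] If $\Lambda<\infty$, then $\liminf_{t\to\infty}-\ln\Fb(t)/(\ln t)^2\ge1/(2\ln\Lambda)$.
\item[(c)] If $\ln a$ is normal with variance $\nu^2$, then $e^{\nu^2}\le\Lambda\le3e^{\nu^2}$.
\item[(d)] If abilities are uniform on $[0,1]$, then every disclosure-proof outcome has $\OPT\le\frac32W$.
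\end{enumerate}
\end{corollary}

Parts (b) and (c) say that no tail asymptotically heavier than all lognormals has finite $\Lambda$, while every lognormal does. Part (d) improves the bound of $2$ in \cite{BDT} for early contracting with informative grades and arbitrary schools.

The upper bound does not depend on the continuum.

\begin{corollary}\label{cor:finite}
Consider $n$ students with independent abilities, whose distributions average to $F$, and $n$ jobs of arbitrary nonnegative qualities. Each student commits to a signal of her own ability, from a menu that includes full disclosure, and maximizes her expected job quality. Jobs are assigned in order of posterior means. In every Nash equilibrium, the expected optimal welfare is at most $3\Lambda(F)$ times the expected welfare.
\end{corollary}

\section{Fully Strategic Grading Game}\label{sec:grading}

A school in the grading game has more deviations than full disclosure, and they keep the market efficient for much heavier tails.

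\begin{definition}\label{def:power}
The distribution $F$ is \emph{power-like} if it has unbounded support and a bounded density $\varphi$, and there are constants $1<c\le L$ such that $c\le t\varphi(t)/\Fb(t)\le L$ for all large $t$.
\end{definition}

The main result of this section is the following.

\begin{theorem}\label{thm:grading}
Let $F$ be power-like. The price of anarchy of the grading game is finite if and only if
\begin{equation}\label{eq:third}
\limsup_{t\to\infty}\ \E[a^3\mid a>t]/t^3<\infty .
\end{equation}
In particular, for the Pareto tail $\Fb(t)=t^{-\alpha}$, $t\ge1$, with $\alpha>1$, it is finite if and only if $\alpha>3$.
\end{theorem}

We prove the upper bound here. The lower bound is in Appendix \ref{app:lower}, and uses job profiles with finitely many values.

The exponent has the following origin. To hide a strong student under a low grade, a school must pool her with students below that grade. If the jobs for strong students are very good, the school accepts this only when $Q$ drops steeply just below the grade. The weak students then lie in a set of small length $\delta$, and each is within $\delta$ of the grade. They can offset only about $\delta^2$ units of ability, which is too little under \eqref{eq:third}.

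Call the students of one school type who share a grade a \emph{class}. The next lemma is the usual concavification argument \cite{KG,OS}.

\begin{lemma}\label{lem:split}
In an equilibrium, almost every class has the following property. If its grade is $x$, and $z<x<t$ are rationals such that the class has positive mass both below $z$ and above $t$, then
\[
\frac{Q(x)-Q(z)}{x-z}\ge\frac{Q(t)-Q(x)}{t-x}.
\]
\end{lemma}

\begin{proof}
Fix $z$ and $t$, and take a class that violates the inequality. Mix some of its students below $z$ with some of its students above $t$, to form a group of positive mass with mean $x$. Using the same two ingredients in different proportions, we can divide this group into two parts with means $z$ and $t$. The rest of the class still has mean $x$. The violation says that giving the two parts grades $z$ and $t$ strictly raises the average of $Q$. So the violating classes have total mass zero. There are only countably many pairs $z,t$.
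\end{proof}

Rescale abilities so that the inequalities of Definition \ref{def:power} hold for $t\ge1/2$, and let $P_k=\Fb(2^k)$ for $k\ge0$. Then $2^{-L}\le P_{k+1}/P_k\le2^{-c}<1/2$. Consequently $\E[a^3;\,a>2^j]=\Theta(\sum_{k\ge j}8^kP_k)$, and \eqref{eq:third} is equivalent to the existence of a constant $C>1$ with
\begin{equation}\label{eq:dyadic}
\sum_{k\ge j}8^kP_k\le C\,8^jP_j\qquad\text{for all }j\ge0 .
\end{equation}
Constants in $O$, $\Omega$ and $\Theta$ depend only on $F$, both here and in the proof of the lower bound.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:grading}]
By \eqref{eq:dyadic}, the sum on its left shrinks by a factor of at least $1-1/C$ when $j$ increases by one. So there is $\eta>0$ with
\begin{equation}\label{eq:decay}
P_k/P_j\le C\,2^{-(3+3\eta)(k-j)}\qquad\text{for all }j\le k .
\end{equation}

\emph{Step 1: reduction to dominant scales.}
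Fix an equilibrium, and define $s(z)$ and $y(z)$ as in the proof of Theorem \ref{thm:upper}. Every $a>y(z)$ has $Q(a)>z$. By \eqref{eq:T} and \eqref{eq:layer},
\[
T(s(z))\le\E[a;\,q>z]+\E[a;\,Q(a)>z].
\]
Integrating gives $\OPT\le W+\E[aQ(a)]$. Put $w_k=2^kP_kQ(2^k)$. Then $\E[aQ(a)]=O(\sum_{k\ge0}w_k)$.

Call $k$ \emph{dominant} if $w_k>0$ and $2^{\eta j}w_j\le2^{\eta k}w_k$ for all $j\le k$. If $w_k>0$, then a maximizer $j\le k$ of $2^{\eta j}w_j$ is dominant, and $w_k\le2^{-\eta(k-j)}w_j$. Hence
\begin{equation}\label{eq:dom}
\OPT\le W+O\Big(\sum_{k\text{ dominant}}w_k\Big).
\end{equation}

\emph{Step 2: classes that hide strong students.}
Fix a dominant $k$, and let $t=2^k$ and $\ell=Q(t)/(2t)$. Let $\eps\le1/2$ be a small constant, chosen below. Let $D$ be the union of the classes that have positive mass above $t$ and satisfy $Q(x)\le\eps Q(t)$. These classes have $x<t$ and $(Q(t)-Q(x))/(t-x)\ge\ell$.

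Take a student in $D$ with $a<x$. Her class has positive mass below every $z>a$. Apply Lemma \ref{lem:split} with rationals $z\downarrow a$, and use $Q(a)\le Q(z)$, to get
\begin{equation}\label{eq:steep}
Q(x)-Q(a)\ge\ell\,(x-a).
\end{equation}

Let $D_0$ be the part of $D$ with $x\le1$. For $1\le j\le k$, let $D_j$ be the part with $2^{j-1}<x\le2^j$. Put
\[
\delta_j=\min\{Q(2^j),\eps Q(t)\}/\ell .
\]
In $D_j$ we have $Q(x)\le\ell\delta_j$, so \eqref{eq:steep} gives $x-a\le\delta_j$.

We claim that the abilities of the students in $D_j$ with $a<x$ lie in a set of Lebesgue measure at most $4\delta_j$. This is the covering argument behind the Hardy--Littlewood maximal inequality. Let $\lambda$ be the Stieltjes measure of $\min\{Q,\ell\delta_j\}$, which has total mass at most $\ell\delta_j$. Enlarging $[a,x]$ to an open interval $I$ of twice the length gives $\lambda(I)\ge\ell|I|/2$, by \eqref{eq:steep}. Any compact subset of the union of these intervals is covered by finitely many of them, with no point in more than two. Their total length is at most $2\cdot(2/\ell)\cdot\ell\delta_j$, which proves the claim.

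\emph{Step 3: these classes hide little.}
Write $d=k-j$ and $\pi=P_k/P_j$. Since $k$ is dominant,
\[
\delta_j\le2t\min\{\eps,\ 2^{(1+\eta)d}\pi\}.
\]
By \eqref{eq:decay}, $\delta_j/2^j\le2\min\{\eps2^d,C2^{-d}\}\le2\sqrt{C\eps}$, which is at most $1/4$ for small $\eps$. So for $j\ge1$ the abilities in the claim lie in $[2^{j-2},2^j]$, where $\varphi=O(P_j/2^j)$. The same estimate on $\varphi$ holds for $j=0$, because $\varphi$ is bounded. Therefore
\begin{align*}
\E[(x-a)_+;\,D_j]&=O(\delta_j^2P_j/2^j)\\
&=O(tP_k)\cdot\min\{\eps^22^d/\pi,\ 2^{(3+2\eta)d}\pi\}\\
&=O(tP_k)\cdot\min\{\eps^22^{(L+1)d},\ C2^{-\eta d}\}.
\end{align*}
The sum over $d\ge0$ of the last minimum tends to $0$ with $\eps$. So we can fix $\eps$, depending only on $F$, such that $\E[(x-a)_+;\,D]\le2^{-L-2}tP_k$. Each class has mean $x$, so $\E[(a-x)_+;\,D]$ satisfies the same bound.

\emph{Step 4: the remaining students get good jobs.}
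The students with $2t<a\le4t$ have mass $P_{k+1}-P_{k+2}\ge2^{-L-1}P_k$. Those in $D$ have $a-x>t$, so by Step 3 their mass is at most $2^{-L-2}P_k$. The others belong to classes with positive mass above $t$, and hence have $Q(x)>\eps Q(t)$. They contribute at least $2^{-L-1}\eps w_k$ to $W=\E[aQ(x)]$.

Different values of $k$ give disjoint sets of students. Thus $W=\Omega(\sum_{k\text{ dominant}}w_k)$, and \eqref{eq:dom} gives $\OPT=O(W)$.
\end{proof}

We will also need the following fact, which is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:exist}
If the job profile is regular, then the grading game has an equilibrium.
\end{lemma}

\section{Early Contracting with Informative Grading}\label{sec:early}

We now show that a single round of early offers attains the bound of Theorem \ref{thm:upper} up to a constant factor.

\begin{theorem}\label{thm:main}
For every $F$, the price of anarchy of the early contracting game is at least $\Lambda(F)/20$ and at most $2\Lambda(F)$. The lower bound holds with regular job profiles and at most three school types.
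\end{theorem}

Our constructions start from a left-continuous step profile $J_0$ with $J_0(1)=0$. Its \emph{smoothing} $J_n$ replaces the jump at each point $r_0$ by a linear descent on $[r_0,r_0+1/n]$, and then adds $(1-r)/n$. For large $n$ the profile $J_n$ is regular and $J_n(1)=0$. The $J_n$ are uniformly bounded and converge to $J_0$ at every point.

Students sign early only if waiting carries a real risk. The next lemma finds a group in which a third of the students fall below the group's mean.

\begin{lemma}\label{lem:risk}
If $\Fb(2m)>0$, then there is $s\in(0,1]$ such that $b=A(s)$ satisfies $b\le2m$ and $\Fb(b)\le2s/3$.
\end{lemma}

\begin{proof}
Let $s_k=(2/3)^k$, $A_k=A(s_k)$ and $d_k=A_{k+1}-A_k$. Then $A_0=m$, and $d_0\le m/2$ because $T(2/3)\le m$. Say that $k$ \emph{fails} if $\Fb(A_k)>s_{k+1}$. In that case all students with rank between $s_{k+2}$ and $s_{k+1}$ have ability above $A_k$. Hence $A_{k+1}\ge\frac23A_{k+2}+\frac13A_k$, that is, $d_{k+1}\le d_k/2$.

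It follows that $A_k\le2m$ whenever $0,\dots,k-1$ all fail. Not every $k$ fails, since $A(s)>2m$ for small $s$. Take $s=s_k$ for the first $k$ that does not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Lemma \ref{lem:dp} and Theorem \ref{thm:upper}. If $\Fb(2m)=0$, then $\Lambda\le2$, and the lower bound only requires some market to have an equilibrium. Lemma \ref{lem:identical} provides one. Otherwise take $s$ and $b$ from Lemma \ref{lem:risk}.

Fix $t>2m$ with $u=\Fb(t)>0$, and let $p=mu/t$. We show that the price of anarchy is at least $A(p)/(10t)$.

\emph{The schools.}
Since $A(u)>t>A(s)$, there is $v\in(u,s)$ with $A(v)=t$. Let $\eps=p/v$, which is less than $1/2$. We use three types.
\begin{itemize}
\item Type H has an $\eps$ share of the students at each rank in $(0,v)$. Its mass is $p$ and its mean is $t$.
\item Type B has a $1-2\eps$ share of the students at each rank in $(0,s)$. Its mean is $b$.
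\item Type R has everyone else, including at least an $\eps$ share at every rank. Its mean $m_R$ is less than $b$, because $m\le b<t$.
\end{itemize}
All students of types H and B contract early, and all students of type R wait. Assign the jobs in order of $x$, with ties broken at random.

\emph{The jobs.}
Let $r_H=\Pr[x\ge t]$, $r_B=\Pr[x\ge b]$ and $M=s/(4u)$. Let
\[
J_0(r)=\mathbf 1\{r\le r_B\}+M\,\mathbf 1\{r\le r_H\}.
\]
We use the profile $J_n$ and the schedule $Q_n(y)=J_n(\Pr[x>y])$. The outcome is sorted and satisfies (E1). Type R contains all abilities, so for $F$-almost every $y$ the value $Q_n(y)$ tends to $\mathbf 1\{y\ge b\}+M\,\mathbf 1\{y\ge t\}$. We check the other conditions in the limit, where they hold strictly.
\begin{itemize}
\item The worst job of type H tends to $1+M$. The limit of $V_H$ is smaller, since $v>u$ means that some of these students are below $t$.
\item The worst job of type B tends to $1$. The limit of $V_B$ is $\Fb(b)/s+Mu/s\le\frac23+\frac14<1$.
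\item The limit of $V_R$ is positive. Type R has positive mass in $(m_R,b)$, so $\Pr[x\ge m_R]>r_B$. Hence the best job filled with $x<m_R$ tends to $0$.
\end{itemize}
Thus (E2) and (E3) hold for large $n$.

\emph{The welfare.}
Both $W$ and $\OPT$ converge to their values under $J_0$. All students with $x\ge b$ have ability rank less than $s$, so their total ability is at most $T(s)\le2ms$. The students with $x\ge t$ have total ability $pt+\eps T(u)\le2pt=2mu$. Hence, in the limit,
\[
W\le2ms+2Mmu=\frac{5ms}2,\qquad \OPT\ge MpA(p)=\frac{ms}4\cdot\frac{A(p)}t .
\]
The ratio is at least $A(p)/(10t)$.

Finally, $A(m\Fb(t)/t)$ is nondecreasing in $t$. So restricting the supremum that defines $\Lambda$ to $t>2m$ loses at most a factor of $2$.
\end{proof}

When $\Lambda$ is infinite, the loss requires neither differences between schools nor a bad choice among equilibria. We prove the following in Appendix \ref{app:lower}.

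\begin{theorem}\label{thm:all}
Let $\beta\ge1$, and suppose that $\Lambda_\beta=\infty$. For every $N$ there is a market with identical schools and a regular job profile in which the early contracting game has an equilibrium, and every equilibrium has $W\le\OPT/N$.
\end{theorem}

Together with Theorem \ref{thm:upper}, this shows that for every $\beta\ge1$ the tail conditions of Lemma \ref{lem:tail} are necessary and sufficient for a finite price of anarchy. It also lets us compare the two games on one market.

\begin{corollary}\label{cor:mandate}
Let $F$ be power-like and satisfy \eqref{eq:third}, for example a Pareto distribution of index greater than $3$. There is a constant $C_F$ such that for every $N$, some market with identical schools and a regular job profile has both of the following properties.
\begin{enumerate}
\item If schools choose their grading policies, an equilibrium exists. Every equilibrium has $W\ge\OPT/C_F$, and leaves no profitable early contract.
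\item If schools must publish exact grades, an early contracting equilibrium exists, and every one has $W\le\OPT/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
A power-like distribution has $\Fb(Kt)\ge K^{-L}\Fb(t)$ for large $t$, so it violates \eqref{eq:test}. Take the market of Theorem \ref{thm:all}, which gives the second property. Existence and the welfare bound in the first property follow from Lemma \ref{lem:exist} and Theorem \ref{thm:grading}.

A school can give all its students the grade $m$, so its average placement in a grading equilibrium is at least $Q(m)$. An employer who would gain from an early offer has $x<m$, and hence $q\le Q(m)$. No student gains by accepting such an offer.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} P.~H. Au and K.~Kawai. Competitive information disclosure by multiple senders. \emph{Games and Economic Behavior}, 119:56--78, 2020.

\bibitem{BKK} S.~Banerjee, D.~Kempe, and R.~Kleinberg. Threshold tests as quality signals: Optimal strategies, equilibria, and price of anarchy. arXiv:2110.10881, 2021.

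\bibitem{BMSW} S.~Banerjee, K.~Munagala, Y.~Shen, and K.~Wang. The price of competitive information disclosure. arXiv:2504.10459, 2025.

\bibitem{BDT} H.~Beyhaghi, N.~Dikkala, and \'E.~Tardos. Effect of strategic grading and early offers in matching markets. arXiv:1507.02718, 2015.

\bibitem{BC} R.~Boleslavsky and C.~Cotton. Grading standards and education quality. \emph{American Economic Journal: Microeconomics}, 7(2):248--279, 2015.

\bibitem{DL} S.~Du and Y.~Livne. Chaos and unraveling in matching markets. arXiv:1009.0769, 2010.

\bibitem{EP} F.~Echenique and J.~S. Pereyra. Strategic complementarities and unraveling in matching markets. \emph{Theoretical Economics}, 11:1--39, 2016.

\bibitem{G} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

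\bibitem{KG} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.

\bibitem{LR} H.~Li and S.~Rosen. Unraveling in matching markets. \emph{American Economic Review}, 88(3):371--387, 1998.

\bibitem{OS} M.~Ostrovsky and M.~Schwarz. Information disclosure and unraveling in matching markets. \emph{American Economic Journal: Microeconomics}, 2(2):34--63, 2010.

\bibitem{Reny} P.~J. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \emph{Econometrica}, 67(5):1029--1056, 1999.

\bibitem{RX} A.~E. Roth and X.~Xing. Jumping the gun: Imperfections and institutions related to the timing of market transactions. \emph{American Economic Review}, 84:992--1044, 1994.

\bibitem{R} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.

\bibitem{Y} M.~B. Yenmez. Market unraveling and the cost of prevention. arXiv:2612.34005, 2026.

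\end{thebibliography}

\appendix

\section{Appendix: Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
If $F$ has bounded support, all the conditions hold. Assume it does not, and let $p=m\Fb(t)^\beta/t$. Then $p$ is bounded away from $0$ on bounded ranges of $t$, so only large $t$ matter for the finiteness of $\Lambda_\beta$. We first show that $\Lambda_\beta<\infty$ if and only if, for some $K>1$,
\begin{equation}\label{eq:star}
\Fb(Kt)\le m\Fb(t)^\beta/t\qquad\text{for all large }t .
\end{equation}
If $\Lambda_\beta<\infty$, then $\tau(p)<A(p)\le\Lambda_\beta t$. So \eqref{eq:star} holds with $K=\Lambda_\beta$, for all $t\ge m$. Conversely, iterating \eqref{eq:star} gives $\Fb(K^jt)\le p\,(m/t)^{j-1}$ for all $j\ge1$. For large $t\ge2Km$, inequality \eqref{eq:T} then gives
\[
A(p)\le Kt+\frac1p\int_{Kt}^\infty\Fb\le Kt+\sum_{j\ge1}K^{j+1}t\,(m/t)^{j-1}\le(K+2K^2)\,t .
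\]

For $\beta=1$, applying either of \eqref{eq:test} and \eqref{eq:star} twice gives the other, with $K^2$ in place of $K$. For $\beta>1$, condition \eqref{eq:star} gives $\Fb(Kt)\le\Fb(t)^\beta$, and finitely many iterations raise the exponent above $2$. Conversely, iterating $\Fb(Kt)\le\Fb(t)^2$ raises the exponent above $\beta+1$, and Markov's inequality gives $\Fb(t)^{\beta+1}\le m\Fb(t)^\beta/t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
Let $t\ge m$ with $\Fb(t)>0$, and let $p=m\Fb(t)/t$.

(a) The function $g(y)=\E(a-y)_+$ satisfies $g\le m\Fb$ and $g'=-\Fb\le-g/m$. At $y=t+m\ln(t/m)$ this gives $g(y)\le g(t)\,m/t\le mp$. By \eqref{eq:T}, $A(p)\le t+m\ln(t/m)+m\le2t$. A nondecreasing hazard rate makes $\E[a-t\mid a>t]$ nonincreasing in $t$, and its value at $t=0$ is $m$.

(b) As in the previous proof, $\Fb(\Lambda t)\le m\Fb(t)/t$ for all $t\ge m$. Hence $\Fb(\Lambda^nm)\le\Lambda^{-n(n-1)/2}$ for all $n\ge1$. The claim follows by monotonicity of $\Fb$.

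(c) Here $-\ln\Fb(t)/(\ln t)^2\to1/(2\nu^2)$, so (b) gives the lower bound. For the upper bound, rescale so that $\ln a$ has mean $0$ and $m=e^{\nu^2/2}$. Let $\Psi$ be the standard normal tail, and let $\psi(z)=e^{z^2/2}\Psi(z)$. The identity
\[
\sqrt{2\pi}\,\psi(z)=\int_0^\infty e^{-zw-w^2/2}\,dw
\]
shows that $\psi$ decreases. Substituting $w/z$ for $w$ shows that $z\psi(z)$ increases for $z>0$.

Write $t=e^{\nu z}$ with $z\ge\nu/2$. Then $\Psi(z+\nu)\le e^{-\nu z-\nu^2/2}\Psi(z)\le p$. Also $A(\Psi(z+\nu))=m\Psi(z)/\Psi(z+\nu)$. Therefore
\[
\frac{A(p)}t\le e^{\nu^2}\frac{\psi(z)}{\psi(z+\nu)}\le e^{\nu^2}\,\frac{z+\nu}z\le3e^{\nu^2}.
\]

(d) For $s\in[0,1]$ and $t\in[\frac12,1]$ we have
\[
T(s)=s-\tfrac12s^2\le\tfrac32st+\tfrac14\big(\Fb(t)-s\big).
\]
Indeed, the right side is linear in $t$. It equals $s/2+1/8$ at $t=1/2$, and $5s/4$ at $t=1$. Use this inequality in place of \eqref{eq:key} in the proof of Theorem \ref{thm:upper}. The last term integrates to at most $\frac14(\E Q_*(a)-\E q)\le0$.
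\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Let the qualities be $q_1\ge\dots\ge q_n\ge q_{n+1}=0$, and put $\Delta_k=q_k-q_{k+1}$. Let $y_k$ be the $k$th largest posterior mean in equilibrium.

Suppose that student $i$ switches to full disclosure. She gets one of the best $k$ jobs whenever her ability exceeds the $k$th largest posterior mean of the others (taken to be $-\infty$ if $k=n$). That number is independent of her ability and is at most $y_k$. So she succeeds with probability at least $\E\Fb_i(y_k)$. Adding the equilibrium conditions of all students gives
\[
\sum_k\Delta_k\,n\,\E\Fb(y_k)\le\sum_kq_k=\sum_k\Delta_kk .
\]
The expected total ability of the best $k$ students is at most $nT(k/n)$. Apply \eqref{eq:key} with $t=\max\{m,y_k\}\le m+y_k$, and take expectations, to get
\[
\OPT\le\Lambda\sum_k\Delta_k\big(km+k\,\E y_k+nm\,\E\Fb(y_k)\big)\le\Lambda\sum_k\Delta_k\big(2km+k\,\E y_k\big).
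\]
The equilibrium welfare is $\sum_k\Delta_k\,\E[y_1+\dots+y_k]$. Each expectation in this sum is at least $km$ and at least $k\,\E y_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
We add noise to the grades and pass to the limit, with an argument in the spirit of Reny \cite{Reny}. The grade distributions available to type $i$ are the mean-preserving contractions of $F_i$. They form a convex set, which is weakly compact by uniform integrability. For a profile $(G_i)$ with aggregate distribution $G$, and for $h>0$, define
\[
Q_G^h(y)=\E_{\xi'}\,J\big(\Pr\nolimits_{x\sim G,\,\xi}[x+h\xi>y+h\xi']\big),
\]
where $\xi$ and $\xi'$ are independent standard normals. This function is bounded and jointly continuous in $(G,y)$.

By Glicksberg's theorem \cite{G}, a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. So for each $h$ there is a profile in which each $G_i$ maximizes $\int Q^h_G\,dG_i$. The payoffs, weighted by the masses of the types, average to $\int J$. Let $h\to0$ along a sequence on which the profiles converge to some $(G_i)$, with aggregate $G$, and the payoffs converge to some $(v_i)$.

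Put $Q^-(y)=J(\Pr_G[x\ge y])$ and $Q^+(y)=J(\Pr_G[x>y])$. Along the sequence, the portmanteau theorem gives $\liminf Q^h(y)\ge Q^-(y)$. By Fatou's lemma, $v_i\ge\int Q^-dG_i'$ for every $G_i'$ available to type $i$.

The functions $Q^-$ and $Q^+$ differ only at atoms of $G$. The students in an atom of $G_i$ have a continuous ability distribution. Moving an arbitrarily small share of the weakest of them to a separate grade strictly raises the grade of the rest. Since $Q^-(y')\ge Q^+(y)$ for $y'>y$, it follows that $v_i\ge\int Q^+dG_i$.

Averaging over types gives $\int J\ge\int Q^+dG$. Now $\int Q^+dG\ge\int J$, and this is strict if $G$ has an atom, because $J$ is strictly decreasing. So $G$ has no atoms, $Q^-=Q^+$, and $v_i=\int Q^+dG_i$ for every $i$. Thus $(G_i)$ is an equilibrium.
\end{proof}

\section{Lower Bound Examples for the Price of Anarchy}\label{app:lower}

\noindent{\bf Early contracting with identical schools}\\
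Let $\sigma=F(m)$ and $\rho=1-\sigma$. If a fraction $e>0$ of the students wait, then sorting determines the outcome. The early students take the job ranks between $e\rho$ and $1-e\sigma$, and the value of waiting is
\[
V(e)=\int_0^\rho J(er)\,dr+\int_0^\sigma J(1-er)\,dr .
\]

\begin{lemma}\label{lem:identical}
Suppose that the schools are identical, and that $J$ is regular with $J(1)=0$. Then an equilibrium exists, and every equilibrium has $e>0$ and $V(e)\ge J(1-e\sigma)$.
\end{lemma}

\begin{proof}
If $e=0$, then (E1) gives $Q(y)\ge J(0)$ for $y>m$. The value of waiting is then at least $\rho J(0)>J(1)$, which violates (E2).

For $e>0$, condition (E3) says that $V(e)\ge J(1-e\sigma)$. Condition (E2) is the reverse inequality when $e<1$, and is empty when $e=1$. Condition (E1) holds for the schedule $Q(y)=J(\Pr[x>y])$. The function $V(e)-J(1-e\sigma)$ is continuous, and tends to $\rho J(0)>0$ as $e\to0$. So either it is nonnegative at $e=1$, or it has a zero in $(0,1)$. Both cases give an equilibrium.
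\end{proof}

\begin{lemma}\label{lem:selfsim}
If $\Lambda_\beta=\infty$, then $F$ has unbounded support and
\[
\limsup_{u\to0}\ \frac{A(mu^\beta/A(u))}{A(u)}=\infty .
\]
\end{lemma}

\begin{proof}
Bounded support would make $\Lambda_\beta$ finite, so $A(u)\to\infty$ as $u\to0$. Suppose that the ratio is at most some $K\ge1$ for all small $u$. Put $w=u/(4K)$. For small $u$ we have $mu^\beta/A(u)\le w$, so $A(w)\le KA(u)$, and hence $T(w)\le T(u)/4$. Therefore
\[
u\,\tau(w)\ge T(u)-T(w)\ge\tfrac34uA(u).
\]
It follows that $A(w)\le2K\tau(w)$ for all small $w$.

Now let $t$ be large, and let $u=\Fb(t)$. Then $t\le A(u)\le2Kt$, and so
\[
A(mu^\beta/t)\le A(mu^\beta/A(u))\le KA(u)\le2K^2t .
\]
This contradicts $\Lambda_\beta=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
For small $u$, put
\[
\eps=\frac{mu^{\beta-1}}{A(u)},\qquad p=\eps u,\qquad M=\frac\sigma{2u}.
\]
We take $u$ small enough that $u<\rho$, $M>1$ and $\eps<1/4$. Let $J_0$ equal $M$ on $[0,p]$, equal $1$ on $(p,1-\eps\sigma]$, and equal $0$ on the remaining ranks. We use its smoothing $J_n$ from Section \ref{sec:early}. An equilibrium exists by Lemma \ref{lem:identical}.

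We first show that few students wait. Under $J_0$, every $e\in[2\eps,1]$ has
\[
V(e)=1+\frac{(M-1)p}e-\frac{\eps\sigma}e\le1-\frac{\eps\sigma}2 .
\]
Replacing $J_0$ by $J_n$ changes $V(e)$ by at most $\|J_n-J_0\|_1/(2\eps)$, which tends to $0$. Meanwhile $J_n(1-e\sigma)\ge J_n(1-2\eps\sigma)$, which tends to $1$. By Lemma \ref{lem:identical}, for large $n$ every equilibrium has $e<2\eps$.

In such an equilibrium, consider the jobs with rank at most $p$. The early students in these jobs have total ability at most $pm\le pA(u)$. The waiting students in them have mass at most $p$, and are drawn from a population of mass at most $2\eps$ with distribution $F$. Their total ability is therefore at most $2\eps\,T(u/2)\le2pA(u)$. The sum of the two bounds is $3pA(u)=3mu^\beta$. Measured with $J_0$, we get
\[
W\le m+3mu^\beta M^\beta\le4m,\qquad \OPT\ge M^\beta pA(p)=m\Big(\frac\sigma2\Big)^\beta\frac{A(p)}{A(u)} .
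\]
Since $a$ is integrable and $J_n\to J_0$ boundedly, measuring with $J_n$ changes both quantities by an amount that tends to $0$, uniformly over outcomes. By Lemma \ref{lem:selfsim}, we can choose $u$, and then $n$, so that $\OPT/W\ge N$ in every equilibrium.
\end{proof}

\medskip
\noindent{\bf Strategic grading when the third moment condition fails}\\
We hide almost all strong students under a single grade $b$, pooling them with students just below $b$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:grading}]
We use the notation of Section \ref{sec:grading}, and suppose that \eqref{eq:dyadic} fails for every $C$.

\emph{The parameters.}
Fix $j\ge0$, and let $y=2^j$ and $b=2y$. On $[y,b]$ we have $\varphi=\Theta(P_j/y)$. For $k\ge j+2$, let $U_k=\E[a-b;\,a\ge2^k]$. Since $c>1$, we have $U_k=\Theta(2^kP_k)$ and $2^kP_k\le2^{-(c-1)(k-j)}yP_j$. So there is a constant $d_0\ge2$ such that for each $k\ge k_0=j+d_0$, the equation
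\[
\E[b-a;\ b-\delta_k\le a<b]=U_k
\]
has a solution $\delta_k\in(0,y]$. The $\delta_k$ decrease, and $\delta_k^2=\Theta(y\,2^kP_k/P_j)$. Put $M_k=2^{k-1}/\delta_k$. The $M_k$ increase and are at least $2$, and
\begin{equation}\label{eq:zeta}
M_k2^kP_k=\Theta(yP_j\zeta_k),\qquad\text{where }\ \zeta_k=\Big(\frac{8^kP_k}{8^jP_j}\Big)^{1/2}.
\end{equation}
Let $Z=\sum_{k=k_0}^n\zeta_k$, so that $Z^2\ge\sum_{k=k_0}^n\zeta_k^2$. The terms $\zeta_k^2$ with $j\le k<k_0$ have a bounded sum. Since \eqref{eq:dyadic} fails, we can choose $j$ and $n$ to make $Z$ as large as we like. Let $\eps=1/Z<1$.

\emph{The market.}
Let $I_k=[2^k,2^{k+1})$ for $k_0\le k<n$, and let $I_n=[2^n,\infty)$. Reset $\delta_{n+1}=0$. Define $Q$ to be $0$ on $[0,b)$, to be $1$ on $[b,2^{k_0})$, and to be $M_k$ on $I_k$.

For each $k_0\le k\le n$ there is a \emph{pooling} type, which has a $1-\eps$ share of the students with ability in
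\[
[b-\delta_k,\,b-\delta_{k+1})\cup I_k .
\]
Its mean is $b$ by the choice of the $\delta_k$, and it gives all its students the grade $b$. The remaining students form one \emph{revealing} type for each interval on which $Q$ is constant, and these types grade exactly. Let the job qualities be distributed as $Q(x)$. Then assignment in order of grades gives each student the job $Q(x)$, and $Q$ is the schedule.

\emph{Equilibrium.}
A revealing type can only produce grades in its own interval, so it is indifferent among all policies. Pooling type $k$ can only produce grades $g\ge b-\delta_k$ that lie in $I_k$ or to its left. For all such $g$,
\[
Q(g)\le1+(g-b)/\delta_k .
\]
This is clear for $g<2^{k_0}$. For $g\in I_i$ with $i\le k$, it follows from $g-b\ge2^{i-1}$ and $\delta_k\le\delta_i$. The grades of this type average to $b$ under any policy. So no policy yields more than $1$, which is its current payoff.

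\emph{The welfare.}
The jobs of quality $1$ go to students of ability at least $y$, and contribute $O(yP_j)$ to $W$. The jobs of quality $M_k$ go to an $\eps$ share of the students in $I_k$. By \eqref{eq:zeta}, together they contribute $O(\eps ZyP_j)$. Hence $W=O(yP_j)$.

The jobs of quality $M_k$ have mass at least $\eps P_k/2$, and lie among the best $\eps P_k$ jobs. In the optimum they receive students of ability at least $\tau(\eps P_k)$. This is at least $2^k\eps^{-1/L}$, because $\Fb(\theta2^k)\ge\theta^{-L}P_k$ for $\theta\ge1$. By \eqref{eq:zeta},
\[
\OPT=\Omega(\eps^{1-1/L}ZyP_j)=\Omega(Z^{1/L}yP_j).
\]
So $\OPT/W=\Omega(Z^{1/L})$, which is unbounded.
\end{proof}

\end{document}
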